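\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tot}{\textnormal{tot}}
\newcommand{\mx}{\textnormal{max}}
\newcommand{\Crt}{\textnormal{Crt}}
\newcommand{\musc}{\mu_{\textnormal{sc}}}
\newcommand{\detp}{\operatorname{det}_{+}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
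\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Complexity of spiked random polynomials without spherical integrals]{Topological complexity of spiked random polynomials without spherical integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60G15, 60F10}
\keywords{Landscape complexity, Kac--Rice formula, Multi-spiked GOE matrix, Schur complement, Exponential tilting}

\begin{abstract}
We give a short proof of Piccolo's variational formulas for the expected numbers of critical points and local maxima of a spherical \(p\)-spin Hamiltonian with finitely many polynomial spikes. The original proof rests on finite-rank spherical integrals, a large deviation principle for outliers, and a general theorem on random determinants. Ours needs only the Kac--Rice formula, Gaussian concentration, and the convergence of the spectral measure and of the top eigenvalue of an unspiked GOE matrix. For critical points, the singularity of the logarithm is removed by averaging over the critical value. For local maxima, one explicit Gaussian tilt of a Schur complement gives matching upper and lower bounds, for all spikes at once. We also recover the topological phase transition by completing a square.
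\end{abstract}

\maketitle

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

This paper concerns the number of critical points of a Gaussian polynomial on the unit sphere \(\mathbb{S}^{N-1}\subset\R^N\) when finitely many directions are favored by a deterministic term. Piccolo~\cite{Pic} found the exponential growth rates of the expected numbers of critical points and of local maxima in this model. Our purpose is to prove her theorems, in their full generality, by elementary means.

\subsection{Model and main results}

Fix integers \(r\ge1\) and \(p,k_1,\dots,k_r\ge3\), and reals \(\lambda_1,\dots,\lambda_r>0\). For \(N\ge r+2\), let \(\bs u_1,\dots,\bs u_r\in\R^N\) be orthonormal, and write \(\m(\bs\sigma)=(\langle\bs u_i,\bs\sigma\rangle)_{i=1}^r\). The landscape is
\begin{equation}\label{eq:model}
f_N(\bs\sigma)=\Phi(\m(\bs\sigma))+H_{N,p}(\bs\sigma),\qquad \bs\sigma\in\mathbb{S}^{N-1},
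\end{equation}
where
\[
\Phi(\m)=\sum_{i=1}^r\lambda_im_i^{k_i},\qquad
H_{N,p}(\bs\sigma)=\frac1{\sqrt{2N}}\sum_{1\le i_1,\dots,i_p\le N}G_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\]
and the \(G_{i_1,\dots,i_p}\) are independent standard Gaussians. Symmetrizing the coefficients, as in~\cite{Pic}, leaves the polynomial unchanged. The covariance of \(H_{N,p}\) is \(\langle\bs\sigma,\bs\sigma'\rangle^p/(2N)\), so its law is rotation invariant.

The main result of~\cite{Pic} says that the expected number of critical points with correlations near \(\m\) and value near \(x\) is \(\exp\{N\Sigma^{\tot}(\m,x)+o(N)\}\), in the sense of large deviations, for an explicit function \(\Sigma^{\tot}\). The same holds for local maxima with another explicit function \(\Sigma^{\mx}\). These statements are Theorems~\ref{thm:tot} and~\ref{thm:max} below.

\subsection{Motivation}

The difference \(\Sigma^{\tot}-\Sigma^{\mx}\) is the cost of pushing all outliers of a spiked matrix from the Gaussian Orthogonal Ensemble (GOE) below a given level. It is a sum with one term per spike. In~\cite{Pic}, this additivity is inherited from the asymptotic factorization of spherical integrals. We show that it has a simpler cause. Given the unspiked minor, the diagonal entries of the Schur complement are independent, and the off-diagonal entries cost nothing.

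\subsection{Related work}

The reduction of complexity to GOE determinants goes back to Fyodorov~\cite{Fyo} and to Auffinger, Ben Arous, and \v{C}ern\'y~\cite{ABC}. Ben Arous, Mei, Montanari, and Nica~\cite{BMMN} treated the case \(r=1\), \(k_1=p\), using Ma\"ida's large deviation principle (LDP) for one outlier~\cite{Mai}. Piccolo's proof for general \(r\) has two main inputs. The first is the determinant theorem of Ben Arous, Bourgade, and McKenna~\cite{BBM}, whose hypotheses are checked with a rate of convergence to the semicircle law and the Wegner estimate of~\cite{APSSS}. The second is the joint LDP for outliers that Guionnet and Husson~\cite{GH} derived from finite-rank spherical integrals. Other approaches to large deviations with a single spike use tridiagonal models~\cite{NR} or a functional equation for the rate function~\cite{BG}. None of these results is used here.

Several of our ingredients have precedents. The Kac--Rice computation in Subsection~\ref{sec:KR} is that of~\cite{ABC,BMMN,Pic}, and is included for completeness. Concentration of linear statistics is due to Guionnet and Zeitouni~\cite{GZ}. Applying it to a regularized logarithm is the usual way to bound a determinant from above~\cite{BBM,BCG}; see also~\cite{BMMN} for lower bounds in integrated form. Benaych-Georges, Guionnet, and Ma\"ida~\cite{BGM} study deviations of outliers through an \(r\times r\) matrix of quadratic forms in a resolvent. Closest to our treatment of maxima is the work of Auffinger and Zeng~\cite{AZ} on fields with isotropic increments, which combines a scalar Schur complement with an LDP for a Gaussian quadratic form. Exponential tilting is, of course, Cram\'er's method~\cite[Section 2.2]{DZ}. Our contribution is to observe that one exactly computable tilt handles the determinant and the definiteness constraint together, in any rank, so that no LDP has to be proved or quoted.

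\subsection{Outline of proofs}

The Kac--Rice formula leads to the matrix \(\bs A=t-\bs\Gamma-\bs W\), where \(\bs W\) is a GOE matrix, \(\bs\Gamma\) is diagonal of rank at most \(r\), and \(t\) is an affine function of the critical value.

For critical points, we need \(\E|\det\bs A|\). The delicate direction is the lower bound, because an eigenvalue of \(\bs W+\bs\Gamma\) may be very close to \(t\). But the Kac--Rice formula integrates over \(t\), and the average of \(\log|t-z|\) over an interval of values of \(t\) is continuous in \(z\). Jensen's inequality and the semicircle law therefore suffice.

For local maxima, we also need \(\bs A\succ0\). We condition on the unspiked minor \(\bs V\) of \(\bs W\). The constraint then says that \(\bs V\prec t\) and that an \(r\times r\) Schur complement \(\bs T\) is positive definite. Tilting by \(\exp\{\frac N2\sum_i(s_i-t)T_{ii}\}\) keeps the underlying variables independent and Gaussian, and replaces \(t\) by \(s_i\) in the \(i\)th diagonal entry. Under the tilt, \(\bs T\) concentrates around a diagonal matrix. We take the \(s_i\) just large enough to make that matrix positive, and the normalizing constant of the tilt is the answer.

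This route bypasses two intermediate results of~\cite{Pic}, which we do not reprove: the full LDP for the top eigenvalue, and the lower bound on \(\E|\det\bs A|\) at a fixed \(t\) in the bulk.

\subsection{Overview}

Section~\ref{sec:main} states the theorems. Section~\ref{sec:background} contains the Kac--Rice computation and two short lemmas on Gaussian matrices. The complexity formulas are proved in Section~\ref{sec:proofs}. Section~\ref{sec:analysis} treats the phase transition, and is independent of Sections~\ref{sec:background} and~\ref{sec:proofs}.

\section{Main results}\label{sec:main}

Gradients and Hessians of \(f_N\) are Riemannian, and those of \(\Phi\) are Euclidean. In matrix expressions, a scalar stands for that multiple of the identity. We set \(\sup\emptyset=-\infty\).

\begin{defn}
For Borel sets \(M\subset[-1,1]^r\) and \(B\subset\R\), let \(\Crt_N^{\tot}(M,B)\) be the number of \(\bs\sigma\in\mathbb{S}^{N-1}\) with \(\nabla f_N(\bs\sigma)=0\), \(\m(\bs\sigma)\in M\), and \(f_N(\bs\sigma)\in B\). Let \(\Crt_N^{\mx}(M,B)\) be the number of those which also satisfy \(\nabla^2f_N(\bs\sigma)\prec0\).
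\end{defn}

In~\cite{Pic} the set \(M\) is a product, but this plays no role.

\subsection{Annealed complexity of all critical points}

Let \(\musc(\mathrm{d}z)=\frac1{2\pi}\sqrt{(4-z^2)_+}\dd z\) be the semicircle law. Its logarithmic potential has the classical expression
\begin{equation}\label{eq:Omega}
\Omega(t)\coloneqq\int\log|t-z|\,\musc(\mathrm{d}z)=\frac{t^2}4-\frac12-\frac12\int_0^{|t|}\sqrt{(y^2-4)_+}\dd y .
\end{equation}

\begin{defn}
On \(\mathcal D_r=\{\m\in\R^r\colon\|\m\|<1\}\), set
\[
q(\m)=1-\|\m\|^2,\qquad \tau(\m)=\frac1p\langle\m,\nabla\Phi(\m)\rangle=\frac1p\sum_{i=1}^r\lambda_ik_im_i^{k_i},
\]
and, for \(x\in\R\),
\begin{align*}
t(\m,x)&=\sqrt{\frac{2p}{p-1}}\,\bigl(x-\Phi(\m)+\tau(\m)\bigr),\\
S_0(\m,x)&=\frac{1+\log(p-1)}2-\frac1p\|\nabla\Phi(\m)\|^2+p\,\tau(\m)^2-\bigl(x-\Phi(\m)\bigr)^2 .
\end{align*}
The \emph{total complexity function} is
\[
\Sigma^{\tot}(\m,x)=S_0(\m,x)+\tfrac12\log q(\m)+\Omega(t(\m,x))
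\]
for \(\m\in\mathcal D_r\), and is \(-\infty\) otherwise.
\end{defn}

\begin{thm}[{\cite[Theorem 2.4]{Pic}}]\label{thm:tot}
For all Borel sets \(M\subset[-1,1]^r\) and \(B\subset\R\),
\[
\sup_{M^\circ\times B^\circ}\Sigma^{\tot}\le\liminf_{N\to\infty}\frac1N\log\E\bigl[\Crt_N^{\tot}(M,B)\bigr]\le\limsup_{N\to\infty}\frac1N\log\E\bigl[\Crt_N^{\tot}(M,B)\bigr]\le\sup_{\overline M\times\overline B}\Sigma^{\tot}.
\]
\end{thm}

\subsection{Annealed complexity of local maxima}

\begin{defn}\label{def:max}
Let \(a=\sqrt{p(p-1)/2}\). For \(\m\in\mathcal D_r\), let \(\bg(\m)\in\R^r\) be the vector of ordered eigenvalues of
\begin{equation}\label{eq:gamma}
a^{-1}(1-\m\m^\top)^{1/2}\,\nabla^2\Phi(\m)\,(1-\m\m^\top)^{1/2}.
\end{equation}
Let \(h(y)=y-\Omega'(y)=\frac12(y+\sqrt{y^2-4})\) for \(y\ge2\). For \(\bg\in\R^r\), set
\begin{equation}\label{eq:L}
L(\bg,t)=\frac12\sum_{i=1}^r\int_t^\infty\bigl(\gamma_i-h(y)\bigr)_+\dd y\quad\text{if }t\ge2,\qquad L(\bg,t)=+\infty\quad\text{if }t<2 .
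\end{equation}
The \emph{complexity function of local maxima} is
\[
\Sigma^{\mx}(\m,x)=\Sigma^{\tot}(\m,x)-L(\bg(\m),t(\m,x))
\]
for \(\m\in\mathcal D_r\), and is \(-\infty\) otherwise.
\end{defn}

The map \(\m\mapsto\bg(\m)\) is bounded and continuous, and \(L\) is continuous on \(\R^r\times[2,\infty)\).

\begin{rmk}
These are the functions of~\cite{Pic} in different notation. There, \(\bg(\m)\) is the spectrum of \(\bs G^{1/2}\bs\Theta\bs G^{1/2}\), where \(\bs G=\bs D^{-1}(1-\m\m^\top)\bs D^{-1}\), \(\bs\Theta=a^{-1}\bs D\,\nabla^2\Phi\,\bs D\), and \(\bs D=\diag(\sqrt{1-m_i^2})\). Both that matrix and~\eqref{eq:gamma} are similar to \(a^{-1}\nabla^2\Phi\cdot(1-\m\m^\top)\). Also, for \(t\ge2\), \(L(\bg,t)\) is defined there as the sum of \(I_{\gamma_i}(t)\) over the indices with \(\gamma_i>1\) and \(t<\gamma_i+1/\gamma_i\), where
\[
I_\gamma(t)=\frac14\int_{\gamma+1/\gamma}^t\sqrt{y^2-4}\dd y-\frac\gamma2\Bigl(t-\gamma-\frac1\gamma\Bigr)+\frac18\Bigl(t^2-\Bigl(\gamma+\frac1\gamma\Bigr)^2\Bigr)=\frac12\int_t^{\gamma+1/\gamma}(\gamma-h(y))\dd y .
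\]
This agrees with~\eqref{eq:L}, because \(h\colon[2,\infty)\to[1,\infty)\) is increasing with inverse \(\gamma\mapsto\gamma+1/\gamma\).
\end{rmk}

\begin{thm}[{\cite[Theorem 2.8]{Pic}}]\label{thm:max}
For all Borel sets \(M\subset[-1,1]^r\) and \(B\subset\R\),
\[
\sup_{M^\circ\times B^\circ}\Sigma^{\mx}\le\liminf_{N\to\infty}\frac1N\log\E\bigl[\Crt_N^{\mx}(M,B)\bigr]\le\limsup_{N\to\infty}\frac1N\log\E\bigl[\Crt_N^{\mx}(M,B)\bigr]\le\sup_{\overline M\times\overline B}\Sigma^{\mx}.
\]
\end{thm}

Both complexity functions are upper semicontinuous by inspection, and hence so are their maxima over \(\m\in[-1,1]^r\). Taking \(M=[-1,1]^r\) thus gives the statement~\cite[(1.3)]{Pic}, in which only the critical value is prescribed.

\subsection{The phase transition}

Write \(\Sigma^{\tot}(\m)=\max_{x\in\R}\Sigma^{\tot}(\m,x)\).

\begin{thm}[{\cite[Theorem 2.9]{Pic}}]\label{thm:transition}
Suppose that \(k_1=\dots=k_r=k\), let \(k_*=\max\{k,p\}\), and set
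\[
\tau_{\textnormal c}=\frac{p-2}{\sqrt{2p(p-1)}},\qquad \eta(\m)=\sum_{i\colon m_i\ne0}\lambda_i^{-\frac2{k-2}},\qquad \eta_{\textnormal c}=(k_*-2)\left(\frac{2k^2}{p(k_*-1)^{k-1}}\right)^{\frac1{k-2}}.
\]
Let \(\m\in\mathcal D_r\cap[0,1]^r\) satisfy \(\tau(\m)\ge\tau_{\textnormal c}\). Then \(\Sigma^{\tot}(\m)\le0\). Equality holds if and only if \(\lambda_im_i^{k-2}\) takes the same value for all \(i\) with \(m_i\neq0\), and \(\tau(\m)=\|\m\|^2/\sqrt{2p(1-\|\m\|^2)}\). If \(\eta(\m)>\eta_{\textnormal c}\), the inequality is strict.
\end{thm}

\section{Background}\label{sec:background}

For \(n\in\{N-1,N-1-r\}\), let \(\bs W_n\) be an \(n\times n\) symmetric matrix whose entries on and above the diagonal are independent centered Gaussians of variance \((1+\delta_{ij})/N\). Thus \(\bs W_n\) is a standard GOE matrix multiplied by \(\sqrt{n/N}\), a factor which tends to \(1\). For a symmetric matrix \(\bs A\), write \(\detp\bs A=\det\bs A\cdot\mathbf 1_{\{\bs A\succ0\}}\), and let \(\|\bs A\|_F\) be the Frobenius norm. For \(\bg\in\R^r\) and \(t\in\R\), set
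\[
\bs\Gamma=\diag(\gamma_1,\dots,\gamma_r,0,\dots,0),\qquad \bs A(\bg,t)=t-\bs\Gamma-\bs W_{N-1},
\]
\[
\Delta_N^{\tot}(\bg,t)=\E\bigl[|\det\bs A(\bg,t)|\bigr],\qquad \Delta_N^{\mx}(\bg,t)=\E\bigl[\detp\bs A(\bg,t)\bigr].
\]

We quote four textbook results.
\begin{enumerate}
\item[(F1)] \emph{Kac--Rice formula} (\cite[Theorem 12.1.1]{AT}, \cite[Chapter 6]{AW}). Let \(f\) be a smooth Gaussian field on \(\mathbb{S}^{N-1}\) such that \((f,\nabla f,\nabla^2f)\) has a nondegenerate law at each point. Let \(\varphi_{\bs\sigma}\) be the density of \((f(\bs\sigma),\nabla f(\bs\sigma))\). The expected number of critical points in a Borel set \(\mathcal A\) with value in a Borel set \(B\) is
\[
\int_{\mathcal A}\int_B\varphi_{\bs\sigma}(x,\bs0)\,\E\bigl[|\det\nabla^2f(\bs\sigma)|\bigm|f(\bs\sigma)=x,\ \nabla f(\bs\sigma)=\bs0\bigr]\dd x\dd\bs\sigma .
\]
For local maxima, \(|\det\nabla^2f|\) is replaced by \(\detp(-\nabla^2f)\).
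\item[(F2)] \emph{Bulk and edge of the GOE} (\cite[Theorems 2.1.1 and 2.1.22]{AGZ}). In probability, \(\frac1N\Tr g(\bs W_n)\to\int g\dd\musc\) for every bounded continuous \(g\), and the largest eigenvalue of \(\bs W_n\) tends to \(2\).
\item[(F3)] \emph{Gaussian concentration} (\cite[Theorem 5.5]{BLM}). If \(F\) is a \(K\)-Lipschitz function of a standard Gaussian vector, then \(\log\E e^{F}\le\E F+K^2/2\).
\item[(F4)] \emph{Hoffman--Wielandt inequality} (\cite[Lemma 2.1.19]{AGZ}). The Euclidean distance between the ordered spectra of two symmetric matrices \(\bs A,\bs A'\) is at most \(\|\bs A-\bs A'\|_F\).
\end{enumerate}

\subsection{The Kac--Rice integral}\label{sec:KR}

\begin{prop}\label{prop:KR}
There are constants \(C_N=e^{o(N)}\) such that, for \(\bullet\in\{\tot,\mx\}\) and all Borel sets \(M,B\),
\begin{equation}\label{eq:KR}
\E\bigl[\Crt_N^\bullet(M,B)\bigr]=C_N\int_{M\cap\mathcal D_r}\int_B q(\m)^{\frac{N-r-2}2}e^{NS_0(\m,x)}\,\Delta_N^\bullet\bigl(\bg(\m),t(\m,x)\bigr)\dd x\dd\m .
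\end{equation}
\end{prop}

\begin{proof}
Fix \(\bs\sigma\) with \(\m(\bs\sigma)=\m\in\mathcal D_r\). After rotating \(\bs\sigma\) and the spikes together, we may assume that \(\bs\sigma=\bs e_N\). The chart \(\bs v\mapsto(\bs v,\sqrt{1-\|\bs v\|^2})\) agrees with the exponential map to second order. Sort the monomials of \(H_{N,p}\) by the number of indices different from \(N\). Up to \(O(\|\bs v\|^3)\), the function \(f_N\) in this chart is
\[
\Phi\Bigl(\m+\bs K\bs v-\tfrac12\|\bs v\|^2\m\Bigr)+\frac1{\sqrt{2N}}\Bigl(\xi_0\bigl(1-\tfrac p2\|\bs v\|^2\bigr)+\sqrt p\,\langle\bs\xi,\bs v\rangle+a\langle\bs v,\bs X\bs v\rangle\Bigr).
\]
Here \(\xi_0\) and the entries of \(\bs\xi\) and \(\bs X\) are independent standard Gaussians. The rows of \(\bs K\) are the tangential components of the \(\bs u_i\), so \(\bs K\bs K^\top=1-\m\m^\top\). With \(\bs W_{N-1}=(\bs X+\bs X^\top)/\sqrt{2N}\), we read off
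\begin{gather*}
f_N(\bs\sigma)=\Phi(\m)+\frac{\xi_0}{\sqrt{2N}},\qquad \nabla f_N(\bs\sigma)=\bs K^\top\nabla\Phi(\m)+\sqrt{\frac p{2N}}\,\bs\xi,\\
\nabla^2f_N(\bs\sigma)=a\Bigl(\bs W_{N-1}+a^{-1}\bs K^\top\nabla^2\Phi(\m)\bs K-t\bigl(\m,f_N(\bs\sigma)\bigr)\Bigr).
\end{gather*}
This triple is nondegenerate. By the polar decomposition of \(\bs K\), the spectrum of \(a^{-1}\bs K^\top\nabla^2\Phi\,\bs K\) consists of \(\bg(\m)\) and zeros. Given \(f_N(\bs\sigma)=x\) and \(\nabla f_N(\bs\sigma)=\bs0\), the Hessian therefore has, in a suitable orthonormal basis, the law of \(-a\bs A(\bg(\m),t(\m,x))\). Moreover,
\[
\varphi_{\bs\sigma}(x,\bs0)=\sqrt{\frac N\pi}\Bigl(\frac N{\pi p}\Bigr)^{\frac{N-1}2}\exp\Bigl\{-N(x-\Phi)^2-\frac Np\bigl(\|\nabla\Phi\|^2-p^2\tau^2\bigr)\Bigr\}.
\]
The image of the surface measure under \(\bs\sigma\mapsto\m(\bs\sigma)\) is \(|\mathbb{S}^{N-r-1}|\,q(\m)^{(N-r-2)/2}\dd\m\) on \(\mathcal D_r\). Thus (F1) gives~\eqref{eq:KR} with
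\[
C_N=|\mathbb{S}^{N-r-1}|\sqrt{\frac N\pi}\Bigl(\frac{N(p-1)}{2\pi}\Bigr)^{\frac{N-1}2}\bigl(e(p-1)\bigr)^{-\frac N2}.
\]
By Stirling's formula, \(|\mathbb{S}^{N-r-1}|=(2\pi e/N)^{N/2}e^{o(N)}\), so \(C_N=e^{o(N)}\).
\end{proof}

\subsection{Linear statistics and Schur complements of spiked GOE matrices}\label{sec:GOE}

The first lemma is standard.

\begin{lem}[Linear statistics]\label{lem:linear}
Let \(g\colon\R\to\R\) be Lipschitz, and let \(\bs P_N\) be deterministic symmetric \(n\times n\) matrices with \(\|\bs P_N\|_F=o(\sqrt N)\). Then
\[
\frac1N\Tr g(\bs W_n+\bs P_N)\xrightarrow{\;L^1\;}\int g\dd\musc
\qquad\text{and}\qquad
\frac1N\log\E\bigl[e^{\Tr g(\bs W_n+\bs P_N)}\bigr]\longrightarrow\int g\dd\musc .
\]
\end{lem}

\begin{proof}
Let \(K\) be the Lipschitz constant of \(g\). By (F4) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Lip}
|\Tr g(\bs A)-\Tr g(\bs A')|\le K\sqrt N\,\|\bs A-\bs A'\|_F ,
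\end{equation}
so we may take \(\bs P_N=0\). The first limit follows from (F2) by truncating \(g\), since \(\frac1N\E\Tr\bs W_n^2\le1\). Next, \(\bs W_n\) is \(\sqrt{2/N}\) times a standard Gaussian vector in the space of symmetric matrices with the Frobenius norm. Jensen's inequality, (F3), and~\eqref{eq:Lip} give
\[
0\le\log\E\bigl[e^{\Tr g(\bs W_n)}\bigr]-\E\Tr g(\bs W_n)\le K^2,
\]
which proves the second limit.
\end{proof}

The second lemma is an exact computation at finite \(N\). Separate the first \(r\) coordinates:
\[
\bs W_{N-1}=\begin{pmatrix}\bs U&\bs Y^\top\\ \bs Y&\bs V\end{pmatrix}.
\]
The blocks \(\bs U,\bs Y,\bs V\) are independent, and \(\bs V\) has the law of \(\bs W_{N-1-r}\). Unless \(\bs V\prec t\), we have \(\detp\bs A(\bg,t)=0\). If \(\bs V\prec t\), let \(\bs y_1,\dots,\bs y_r\) be the columns of \((t-\bs V)^{-1/2}\bs Y\). The Schur complement of \(t-\bs V\) in \(\bs A(\bg,t)\) is the \(r\times r\) matrix \(\bs T\) below, and block elimination gives
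\begin{equation}\label{eq:Schur}
\detp\bs A(\bg,t)=\det(t-\bs V)\,\detp\bs T,\qquad T_{ij}=(t-\gamma_i)\delta_{ij}-U_{ij}-\langle\bs y_i,\bs y_j\rangle .
\end{equation}

\begin{lem}[Tilting shifts the spectral parameter]\label{lem:tilt}
Fix \(\bs V\prec t\), \(\varepsilon>0\), and \(s_1,\dots,s_r\ge t+\varepsilon\). Then
\begin{equation}\label{eq:Z}
Z(\bs V)\coloneqq\E\Bigl[e^{\frac N2\sum_i(s_i-t)T_{ii}}\Bigm|\bs V\Bigr]=\prod_{i=1}^re^{\frac N4[(s_i-\gamma_i)^2-(t-\gamma_i)^2]}\left(\frac{\det(t-\bs V)}{\det(s_i-\bs V)}\right)^{1/2}.
\end{equation}
Let \(\Q\) be the probability measure with density \(Z(\bs V)^{-1}e^{\frac N2\sum_i(s_i-t)T_{ii}}\) with respect to \(\mathbb P(\,\cdot\mid\bs V)\). Then
\begin{equation}\label{eq:moments}
\E_{\Q}[T_{ij}]=\delta_{ij}\Bigl(s_i-\gamma_i-\frac1N\Tr(s_i-\bs V)^{-1}\Bigr),\qquad \Var_{\Q}(T_{ij})\le\frac{2(1+\varepsilon^{-2})}N .
\end{equation}
\end{lem}

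\begin{proof}
Given \(\bs V\), the variables \((U_{ij})_{i\le j}\) and \(\bs y_1,\dots,\bs y_r\) are independent. With \(\vartheta_i=s_i-t\), the weight factorizes as
\[
\prod_{i=1}^re^{\frac N2\vartheta_i(t-\gamma_i)}\cdot e^{-\frac N2\vartheta_iU_{ii}}\cdot e^{-\frac N2\vartheta_i\|\bs y_i\|^2},
\]
so they remain independent under \(\Q\). The second factor has mean \(e^{N\vartheta_i^2/4}\), and changes the law of \(U_{ii}\) from \(\mathcal N(0,2/N)\) to \(\mathcal N(-\vartheta_i,2/N)\). The density of \(\bs y_i\) is proportional to \(e^{-\frac N2\langle\bs y,(t-\bs V)\bs y\rangle}\), and the third factor replaces \(t\) by \(s_i\) in this expression. Its mean is therefore \((\det(t-\bs V)/\det(s_i-\bs V))^{1/2}\). This proves~\eqref{eq:Z}.

Under \(\Q\), the vector \(\bs y_i\) is centered Gaussian with covariance \(\bs C_i=\frac1N(s_i-\bs V)^{-1}\preceq\frac1{N\varepsilon}\). Hence \(\langle\bs y_i,\bs y_j\rangle\) has mean \(\delta_{ij}\Tr\bs C_i\) and variance \((1+\delta_{ij})\Tr(\bs C_i\bs C_j)\le2/(N\varepsilon^2)\). This proves~\eqref{eq:moments}.
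\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminary reduction}

Set \(\Lambda^{\tot}(\bg,t)=\Omega(t)\) and \(\Lambda^{\mx}(\bg,t)=\Omega(t)-L(\bg,t)\). One application of Laplace's method serves for both theorems.

\begin{lem}[Laplace's method]\label{lem:Laplace}
Let \(\bullet\in\{\tot,\mx\}\). Suppose that
\begin{equation}\label{eq:U}
\limsup_{N\to\infty}\frac1N\log\Delta_N^\bullet(\bg_N,t_N)\le\Lambda^\bullet(\bg,t)
\end{equation}
whenever \((\bg_N,t_N)\to(\bg,t)\) in \(\R^r\times\R\). Suppose also that
\begin{equation}\label{eq:Low}
\liminf_{N\to\infty}\frac1N\log\int_J\Delta_N^\bullet(\bg,t)\dd t\ge\inf_{t\in J}\Lambda^\bullet(\bg,t)
\end{equation}
for every fixed \(\bg\in\R^r\) and every compact interval \(J\) of positive length. Then the bounds of Theorem~\ref{thm:tot} (if \(\bullet=\tot\)) or of Theorem~\ref{thm:max} (if \(\bullet=\mx\)) hold.
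\end{lem}

\begin{proof}[Proof (Upper bound)]
Write the integrand in~\eqref{eq:KR} as \(e^{NF_N(\m,x)}\), and let \(E=(M\cap\mathcal D_r)\times B\). Below, \(C\) denotes constants independent of \(N,\m,x,t\). Since \(|t-z|\le(1+|t|)e^{|z|}\) and \(\bg(\m)\) is bounded, \eqref{eq:Lip} and Lemma~\ref{lem:linear} with \(g(z)=|z|\) give \(\Delta_N^\bullet(\bg(\m),t)\le C^N(1+|t|)^N\). Therefore
\begin{equation}\label{eq:tail}
F_N(\m,x)\le C-\frac{x^2}2+\frac{N-r-2}{2N}\log q(\m).
\end{equation}
In particular,
\[
\int_Ee^{NF_N}\le e^{(N-1)\sup_EF_N}\int_Ee^{F_N}\le Ce^{(N-1)\sup_EF_N}.
\]
It remains to bound \(\ell=\limsup_N\sup_EF_N\), and we may assume that \(\ell>-\infty\). Choose \((\m_N,x_N)\in E\) with \(F_N(\m_N,x_N)\to\ell\) along a subsequence. By~\eqref{eq:tail}, these points stay in a compact subset of \(\mathcal D_r\times\R\). A further subsequence converges to some \((\m,x)\in\overline M\times\overline B\) with \(\m\in\mathcal D_r\). Then~\eqref{eq:U} gives \(\ell\le\Sigma^\bullet(\m,x)\).
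\end{proof}

\begin{proof}[Proof (Lower bound)]
Let \((\m_0,x_0)\in M^\circ\times B^\circ\), and let \(c<\Sigma^\bullet(\m_0,x_0)\) be real. Then \(\m_0\in\mathcal D_r\). If \(\bullet=\mx\), we also have \(t(\m_0,x_0)\ge2\). As \(L\) is continuous on \(\R^r\times[2,\infty)\), we may in that case increase \(x_0\) slightly and assume \(t(\m_0,x_0)>2\).

Now \(S_0+\frac12\log q\) and \(\Lambda^\bullet(\bg(\m),t(\m,x))\) are continuous near \((\m_0,x_0)\). So there are reals \(c_1,c_2\) with \(c_1+c_2=c\), and a compact box \(M_0\times B_0\subset(M\cap\mathcal D_r)\times B\) of positive volume, on which these two functions exceed \(c_1\) and \(c_2\) respectively. Since \(q\le1\), \eqref{eq:KR} gives
\[
\E\bigl[\Crt_N^\bullet(M,B)\bigr]\ge C_Ne^{Nc}\int_{M_0}\left(e^{-Nc_2}\int_{B_0}\Delta_N^\bullet\bigl(\bg(\m),t(\m,x)\bigr)\dd x\right)\mathrm{d}\m .
\]
The map \(x\mapsto t(\m,x)\) is affine and increasing. By~\eqref{eq:Low}, the expression in parentheses tends to \(+\infty\) for each \(\m\in M_0\). By Fatou's lemma, so does its integral. Hence \(\liminf_N\frac1N\log\E[\Crt_N^\bullet(M,B)]\ge c\).
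\end{proof}

In what follows, \(\log_\varepsilon y\coloneqq\log\max\{|y|,\varepsilon\}\). This is a Lipschitz function of \(y\) which dominates \(\log|y|\).

\subsection{Proof of the complexity formula for all critical points}

We verify the two hypotheses of Lemma~\ref{lem:Laplace}.

\begin{proof}[Proof of Theorem~\ref{thm:tot} (Upper bound)]
Let \((\bg_N,t_N)\to(\bg,t)\). Then \(\bs A(\bg_N,t_N)=t-(\bs W_{N-1}+\bs P_N)\), where \(\bs P_N=\bs\Gamma_N+t-t_N\) satisfies \(\|\bs P_N\|_F=o(\sqrt N)\). Lemma~\ref{lem:linear} with \(g(z)=\log_\varepsilon(t-z)\) gives
\[
\limsup_{N\to\infty}\frac1N\log\Delta_N^{\tot}(\bg_N,t_N)\le\int\log_\varepsilon(t-z)\,\musc(\mathrm{d}z).
\]
The right-hand side decreases to \(\Omega(t)\) as \(\varepsilon\downarrow0\). This proves~\eqref{eq:U}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tot} (Lower bound)]
Let \(g_J(z)=\frac1{|J|}\int_J\log|t-z|\dd t\). Jensen's inequality, applied jointly in \(t\) and \(\bs W_{N-1}\), gives
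\[
\log\left(\frac1{|J|}\int_J\Delta_N^{\tot}(\bg,t)\dd t\right)\ge\E\Tr g_J(\bs W_{N-1}+\bs\Gamma).
\]
The function \(g_J\) is continuous and bounded below, so it is an increasing limit of Lipschitz functions. By Lemma~\ref{lem:linear}, monotone convergence, and Fubini's theorem,
\[
\liminf_{N\to\infty}\frac1N\E\Tr g_J(\bs W_{N-1}+\bs\Gamma)\ge\int g_J\dd\musc=\frac1{|J|}\int_J\Omega(t)\dd t\ge\inf_J\Omega .
\]
This proves~\eqref{eq:Low}.
\end{proof}

\subsection{Proof of the complexity formula for local maxima}

By monotonicity, it is enough to know the determinant asymptotics at fixed parameters.

\begin{lem}[Determinant asymptotics]\label{lem:max}
For every \(\bg\in\R^r\) and every \(t\ne2\),
\[
\lim_{N\to\infty}\frac1N\log\Delta_N^{\mx}(\bg,t)=\Omega(t)-L(\bg,t).
\]
\end{lem}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:max}]
If \(\bs A\preceq\bs A'\), then \(\detp\bs A\le\detp\bs A'\). So if \((\bg_N,t_N)\to(\bg,t)\) and \(t'>t\), then \(\Delta_N^{\mx}(\bg_N,t_N)\le\Delta_N^{\mx}(\bg,t')\) for large \(N\). Apply Lemma~\ref{lem:max} at \(t'\neq2\) and let \(t'\downarrow t\). Since \(\Lambda^{\mx}(\bg,\cdot)\) is right-continuous, this gives~\eqref{eq:U}.

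In~\eqref{eq:Low}, there is nothing to prove unless \(J\subset[2,\infty)\). In that case the midpoint \(t_0\) of \(J\) exceeds \(2\), and \(\int_J\Delta_N^{\mx}(\bg,t)\dd t\ge\frac12|J|\,\Delta_N^{\mx}(\bg,t_0)\). Lemma~\ref{lem:max} gives~\eqref{eq:Low}, and Lemma~\ref{lem:Laplace} concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max} (Case \(t<2\))]
For \(\beta>0\), let \(g(z)=|t-z|-\beta(z-t)_+\). If \(\bs A=\bs A(\bg,t)\) is positive definite, then \(\det\bs A\le e^{\Tr\bs A}=e^{\Tr g(\bs W_{N-1}+\bs\Gamma)}\). By Lemma~\ref{lem:linear}, \(\limsup_N\frac1N\log\Delta_N^{\mx}(\bg,t)\le\int g\dd\musc\). Since \(\musc((t,\infty))>0\), this bound tends to \(-\infty\) as \(\beta\to\infty\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max} (Case \(t>2\))]
Choose \(s_1,\dots,s_r>t\) such that \(d_i\coloneqq h(s_i)-\gamma_i>0\) for all \(i\). Choose \(\varepsilon>0\) smaller than \(t-2\) and than every \(s_i-t\). By~\eqref{eq:Schur} and Lemma~\ref{lem:tilt},
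\begin{equation}\label{eq:identity}
\Delta_N^{\mx}(\bg,t)=\E\bigl[\mathbf 1_{\{\bs V\prec t\}}\det(t-\bs V)\,Z(\bs V)\,R(\bs V)\bigr],\qquad R(\bs V)\coloneqq\E_{\Q}\Bigl[\detp\bs T\;e^{-\frac N2\sum_i(s_i-t)T_{ii}}\Bigr].
\end{equation}
Both bounds will come from this identity. Set
\[
\kappa=\frac14\sum_{i=1}^r\bigl[(s_i-\gamma_i)^2-(t-\gamma_i)^2\bigr],\qquad g(z)=\Bigl(1+\frac r2\Bigr)\log_\varepsilon(t-z)-\frac12\sum_{i=1}^r\log_\varepsilon(s_i-z).
\]
For \(z<t\) we have \(s_i-z>\varepsilon\), so only the first logarithm is affected by the truncation. Hence~\eqref{eq:Z} gives
\begin{equation}\label{eq:prefactor}
\det(t-\bs V)\,Z(\bs V)\le e^{N\kappa+\Tr g(\bs V)}\quad\text{if }\bs V\prec t,\qquad\text{with equality if }\bs V\prec t-\varepsilon .
\end{equation}
On \([-2,2]\), no logarithm is affected. Recalling that \(h(y)=y-\Omega'(y)\), we obtain
\[
\Psi\coloneqq\kappa+\int g\dd\musc=\kappa+\Omega(t)-\frac12\sum_{i=1}^r\bigl(\Omega(s_i)-\Omega(t)\bigr)=\Omega(t)-\frac12\sum_{i=1}^r\int_t^{s_i}\bigl(\gamma_i-h(y)\bigr)\dd y .
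\]

\emph{Upper bound.} If \(\bs T\succ0\), then every \(T_{ii}\) is positive and \(\det\bs T\le e^{\sum_iT_{ii}}\). Thus \(R(\bs V)\le1\) as soon as \(N\varepsilon\ge2\). By~\eqref{eq:identity}, \eqref{eq:prefactor}, and Lemma~\ref{lem:linear},
\begin{equation}\label{eq:maxupper}
\limsup_{N\to\infty}\frac1N\log\Delta_N^{\mx}(\bg,t)\le\Psi .
\end{equation}

\emph{Lower bound.} Let \(0<\delta<\frac12\min_id_i\). Apply (F2) to the top eigenvalue of \(\bs V\), and Lemma~\ref{lem:linear} to \(g\) and to the functions \(z\mapsto1/\max\{s_i-z,\varepsilon\}\). With probability tending to one,
\[
\bs V\prec t-\varepsilon,\qquad \kappa+\frac1N\Tr g(\bs V)\ge\Psi-\delta,\qquad \max_i\Bigl|\frac1N\Tr(s_i-\bs V)^{-1}-\Omega'(s_i)\Bigr|\le\delta .
\]
For such \(\bs V\), \eqref{eq:moments} shows that \(\|\E_{\Q}\bs T-\diag(d_i)\|_{\textnormal{op}}\le\delta\), and that \(\E_{\Q}\|\bs T-\E_{\Q}\bs T\|_F^2=O(1/N)\) uniformly in \(\bs V\). By Chebyshev's inequality, for large \(N\) the event \(\|\bs T-\diag(d_i)\|_{\textnormal{op}}\le2\delta\) has \(\Q\)-probability at least \(\frac12\). Consequently,
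\[
R(\bs V)\ge\frac12\prod_{i=1}^r(d_i-2\delta)\,e^{-\frac N2(s_i-t)(d_i+2\delta)} .
\]
Insert this and the equality case of~\eqref{eq:prefactor} into~\eqref{eq:identity}. Letting \(N\to\infty\) and then \(\delta\downarrow0\), we get
\begin{equation}\label{eq:maxlower}
\liminf_{N\to\infty}\frac1N\log\Delta_N^{\mx}(\bg,t)\ge\Psi-\frac12\sum_{i=1}^r(s_i-t)\bigl(h(s_i)-\gamma_i\bigr).
\end{equation}

\emph{Choice of the tilt.} Let each \(s_i\) decrease to \(s_i^*=\inf\{s>t\colon h(s)>\gamma_i\}\). By~\eqref{eq:L}, \(\Psi\) tends to \(\Omega(t)-L(\bg,t)\). For each \(i\), either \(s_i^*=t\) or \(h(s_i^*)=\gamma_i\), so the sum in~\eqref{eq:maxlower} tends to zero. The bounds~\eqref{eq:maxupper} and~\eqref{eq:maxlower} thus have the same limit, and the lemma follows.
\end{proof}

\section{Analysis of the total complexity function}\label{sec:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
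We drop the argument \(\m\) from \(q,\tau,\Phi\). Since \(\tau>0\), we have \(0<q<1\). On \((0,\frac1{p-1}]\), the function \(w\mapsto(1-w)/\sqrt{2pw}\) decreases from \(+\infty\) to \(\tau_{\textnormal c}\). So there is a unique \(w\) in this interval with
\[
\tau=\frac{1-w}{\sqrt{2pw}} .
\]
Let \(\zeta=\sqrt{(p-1)w}\in(0,1]\) and \(x_*=\Phi+\sqrt{pw/2}\). Then \(t(\m,x_*)=\zeta+1/\zeta\), and at this point~\eqref{eq:Omega} gives \(\Omega=\zeta^2/2-\log\zeta\) and \(\Omega'=\zeta\). Hence
\[
\partial_x\Sigma^{\tot}(\m,x_*)=-2\sqrt{pw/2}+\zeta\sqrt{2p/(p-1)}=0 .
\]
The function \(\Sigma^{\tot}(\m,\cdot)\) is concave, because \(\Omega(t)-t^2/4\) is concave and \(\frac14\cdot\frac{2p}{p-1}<1\). So \(x_*\) is a maximizer, and
\[
2\Sigma^{\tot}(\m)=1-w+\log\frac qw-\frac2p\|\nabla\Phi\|^2+2p\tau^2 .
\]
Use \(\log(q/w)\le q/w-1\) and the Cauchy--Schwarz inequality \(p^2\tau^2\le(1-q)\|\nabla\Phi\|^2\). This yields
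\[
2\Sigma^{\tot}(\m)\le\frac qw-w-\frac{q(1-w)^2}{w(1-q)}=-\frac{(q-w)^2}{w(1-q)}\le0 .
\]
Equality holds throughout if and only if \(\nabla\Phi\) is parallel to \(\m\) and \(w=q\). These are the two conditions in the statement.

Suppose that they hold, and let \(\nu\) be the common value of \(\lambda_im_i^{k-2}\) over the indices with \(m_i\ne0\). Comparing \(p\tau=k\nu(1-q)\) with \(\tau=(1-q)/\sqrt{2pq}\) gives \(\nu^{-2}=2k^2q/p\). Therefore
\[
\eta(\m)=\nu^{-\frac2{k-2}}\sum_{i=1}^rm_i^2=(1-q)\Bigl(\frac{2k^2q}p\Bigr)^{\frac1{k-2}} .
\]
The right-hand side increases in \(q\) up to \(q=\frac1{k-1}\) and decreases afterwards. Since \(q=w\le\frac1{p-1}\), it is at most its value at \(q=\frac1{k_*-1}\), which is \(\eta_{\textnormal c}\).
\end{proof}

\end{document}
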